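# Spotted Hyena: Associative Recall from a Union Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-head long convolutions can retrieve a value from its key using far fewer channels than there are keys. Massaroli et al. state that, for a vocabulary of size $s$, a MultiHyena layer solves associative recall with $O(\log s)$ heads and model size $O(\sqrt s\log s)$. Their argument combines a Johnson–Lindenstrauss embedding with a heavy-hitter sketch. We give a proof that needs only independence and the union bound. Each head hashes symbols to one-hot vectors, which turns the layer into a Bloom filter: the right answer is spotted by every head, and a wrong answer by each head with probability below $1/2$. All weights are $0$ or $1$, keys may repeat, and the stated size bounds the total width of all heads. We also determine, up to logarithmic factors, how many keys may share a value when tokens are embedded one at a time at logarithmic precision.

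## 1 Introduction

Sequence models such as H3 [2] and Hyena [3] replace attention with gated long convolutions. A standard test of this replacement is *associative recall*, in which a model reads a list of key–value pairs and must return the value of a queried key. The main original theorem of Massaroli et al. [1, Theorem 4.1] says that their multi-head layer, MultiHyena, passes this test with $O(\log s)$ heads and model size $O(\sqrt s\log s)$. (Their Theorems 3.1 and 3.2 restate classical results of Ho–Kalman and Adamyan–Arov–Krein.)

The proof in [1, Appendix C.9] shows that the interference from other keys is *small*. It uses the Johnson–Lindenstrauss lemma, a hashed sketch with random signs and binary expansions, a second-moment computation, and the inequalities of Jensen, Markov and Chernoff. Here we avoid estimating the size of the interference at all.

**Recall without cancellation.** When all vectors are nonnegative, nothing can erase the coordinates written by the right answer. A single zero coordinate can therefore rule out a wrong answer, and it is enough to count hash collisions. This has three consequences.

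- **Simple weights:** the projections are the identity and a one-step delay, and the long filter is all ones.
- **No concentration bounds:** the proof is one identity and two union bounds, and it invokes no earlier result.
- **The full bound:** the total width is $O(\sqrt s\log s)$ and the error is at most $1/s$. The proof in [1] spends width $O(\sqrt s\log s)$ on *each* head and allows error $1/s+1/s^c$, with $c>1$.

**The role of the encoding.** In [1], the vector for a value is selected using the key that precedes it. With that encoding, our proof covers every prompt. With an ordinary token embedding, the same proof covers every prompt in which at most $\sqrt s$ keys share a value. Section 4 shows that such a restriction is unavoidable at logarithmic precision and disappears at unrestricted precision. The proof of the main theorem does not use that section.

## 2 Preliminaries and Related Work

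We fix the layer and the task, and then review the closest constructions. We write $[n]=\{1,\dots,n\}$, $e_i$ for a standard basis vector, and $\mathbf 1[\cdot]$ for an indicator.

### 2.1 Multi-head Long Convolutions

A MultiHyena layer [1, Section 4] has $M$ heads of width $N$, and its *model size* is $D=MN$. Linear maps and short causal convolutions turn the input $u_1,\dots,u_L\in\mathbb R^D$ into three sequences $q,k,v$. Each is split into blocks $q^m_t,k^m_t,v^m_t\in\mathbb R^N$. Head $m$ convolves the outer products of $k^m$ and $v^m$ with a long filter $h^m$ and contracts the result with $q^m$:

$$
y^m_t=\sum_{j=1}^{t}h^m_{t-j}\,\langle q^m_t,k^m_j\rangle\,v^m_j. \tag{2.1}
$$

The output $y_t$ is the concatenation of $y^1_t,\dots,y^M_t$.

### 2.2 Associative Recall

**Language.** There are $s\ge2$ keys $L_K$ and $s$ values $L_V$. The language $\Lambda$ consists of the prompts

$$
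x=\big(a_1,f(a_1),\dots,a_s,f(a_s),a_*\big)
$$

of length $L=2s+1$. The map $f:L_K\to L_V$ is arbitrary and varies with the prompt. The keys $a_j$ may repeat, and the query $a_*$ is one of them. A decoder must recover $f(a_*)$ from $y_L$. As in [1], the weights are drawn independently of the prompt, and the error probability is taken over the weights for each fixed prompt.

**Encoding.** The $j$-th value enters the layer under a *label* $b_j$ from a set $\mathcal B$. We treat two encodings together.

- **Keyed:** $\mathcal B=L_K\times L_V$ and $b_j=(a_j,f(a_j))$.
- **Plain:** $\mathcal B=L_V$ and $b_j=f(a_j)$.

The input $u$ is obtained by applying an embedding $\phi:L_K\sqcup\mathcal B\to\mathbb R^D$ to each symbol of $(a_1,b_1,\dots,a_s,b_s,a_*)$. The *load* of a prompt is the largest number of distinct keys that appear with one label. In the keyed encoding, every prompt has load $1$.

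The keyed encoding makes explicit the convention of [1, Appendix C.9]. There, the value following the $i$-th key receives the index $E(t)=i+s$, so different keys never share a value index. This index must also stand for the value, since otherwise the output would not depend on $f$. One could instead read [1] as assuming that $f$ is a bijection and renumbering the values. That is the plain encoding with load $1$. Theorem 3.1 covers both readings.

### 2.3 Memories and Sketches

**Dense codes.** The circuit made of a delay, an outer product and a cumulative sum goes back to H3 [2, Appendix D.1], which assigns one head to each key. It is reused in [1] and here.

Later analyses compress such memories with nearly orthogonal vectors. Nichani, Lee and Bietti [4, Theorem 1] store an injective map in width $\sqrt s\,\mathrm{polylog}\,s$ using random spherical embeddings. Koren et al. [5] apply the Johnson–Lindenstrauss lemma twice in a simplified Mamba layer, obtaining mean-case recall of $s$ non-repeating pairs with a state of size $O(s\log s)$. Both approaches need a signed sum of interference terms to concentrate. Our state has that same size, and our gain is in the argument. Guo et al. [6] ask for fixed vectors that serve every bijection at once, and reach width $O(s^{2/3})$.

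**Sparse codes.** The data structure we use is not new. Accepting a candidate when all its coordinates are occupied is the rule of the Bloom filter [7]. Storing sparse outer products and thresholding the result is the Willshaw memory [8], and codes with one active unit per block appear in Gripon and Berrou [9].

Closest are the graph sketches TCM [10] and gMatrix [11], which hash both endpoints of an edge into several small count matrices. The state of our layer is such a sketch of the key–label graph. Our collision count is the usual one for these sketches, separating the edges that share an endpoint with the tested edge from the rest. Our contribution is to observe that MultiHyena computes this sketch exactly, one matrix per head, and that this proves the theorem of [1].

## 3 The Spotted Hyena

### 3.1 One Hash per Head

Set

$$
n=\lceil5\sqrt s\,\rceil,\qquad N=2n,\qquad M=\lceil3\log_2s\rceil .
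$$

1. **Embedding.** For each head $m$, give every key $a$ a uniform bucket $g_m(a)\in\{1,\dots,n\}$ and every label $b$ a uniform bucket $g_m(b)\in\{n+1,\dots,2n\}$. All choices are independent. Embed a symbol $c$ as
$$\phi(c)=\big(e_{g_1(c)},\dots,e_{g_M(c)}\big)\in\{0,1\}^D.$$
2. **Layer.** Take $q_t=v_t=u_t$ and $k_t=u_{t-1}$, with $u_0=0$. Every long filter is $h^m\equiv1$.
3. **Decoder.** Select a label maximizing $\langle\phi(b),\mathbf 1[y_L>0]\rangle$ and return its value.

The decoder is an entrywise threshold followed by the usual tied unembedding and argmax. Its only input is $y_L$.

> **Theorem 3.1** (Theorem 4.1 of [1]). *This MultiHyena layer has $O(\log s)$ heads and model size $O(\sqrt s\log s)$, and it solves associative recall: for every prompt in $\Lambda$, in the keyed encoding, it returns $f(a_*)$ with probability at least $1-1/s$. In the plain encoding, the same holds for every prompt of load at most $\sqrt s$.*

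The proof is in Appendix A.1.

### 3.2 Variants

**Averaged heads.** The appendix of [1] averages the heads instead of concatenating them. To follow that convention, pad each head with zeros to width $MN$, placing head $m$ in block $m$. The average is then $y_L/M$, and the decoder is unchanged. Each head has width $O(\sqrt s\log s)$ and the total is $O(\sqrt s\log^2s)$, exactly the dimensions used in that appendix.

**Small hash tables.** Within a head, the proof uses only two facts. Two distinct keys, or two distinct labels, collide with probability $1/n$, and keys are hashed independently of labels. Keyed labels can therefore be hashed by

$$g_m(a,w)=n+1+\big((\alpha_m(a)+\alpha'_m(w))\bmod n\big),$$

where $\alpha_m$ and $\alpha'_m$ are fresh tables of $s$ independent uniform residues.

**Random associations.** Let $f$ be uniformly random, and put $r=\lfloor\sqrt s\rfloor+1$. The load in the plain encoding exceeds $\sqrt s$ with probability at most $s\binom sr s^{-r}\le s/r!$. The plain encoding thus serves all but a superpolynomially small fraction of the maps $f$.

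## 4 Plain Embeddings and Precision

Can the plain encoding serve the remaining prompts as well? The answer depends on numerical precision, which the statement in [1] leaves unrestricted. With very long numbers, the familiar device of packing data into the digits of one real number (see, e.g., [12]) is enough.

> **Proposition 4.1.** *With unrestricted precision, a deterministic layer with one head and $D=3$ solves every prompt in $\Lambda$ in the plain encoding.*

The width bound is therefore informative only when the weights are short, as they are in Theorem 3.1. In that regime, some bound on the load is necessary.

With the plain encoding and Hyena's short filters of length three, the projections have the form

$$
k_t=K_0(x_t)+K_1(x_{t-1})+K_2(x_{t-2}), \tag{4.1}
$$

and likewise for $q_t$ and $v_t$, with tables $Q_i$ and $V_i$. Terms before the start of the prompt are omitted. Call the layer *$W$-bounded* if these tables and the long filters have integer entries of absolute value at most $W$. Fixed-point weights are covered by rescaling.

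> **Proposition 4.2.** *Let $r$ be an integer with $2\le r\le s/4$. Suppose a random $W$-bounded layer, with any decoder of $y_L$ and the query, has error at most $2/s$ on every plainly encoded prompt of load at most $r$. Then*
> $$D\ \ge\ \frac{r-1}{6\log_2(36sW^3+1)} .$$

For $W=s^{O(1)}$, serving all of $\Lambda$ in the plain encoding requires $D=\Omega(s/\log s)$. Model size $O(\sqrt s\log s)$ permits load at most $O(\sqrt s\log^2s)$, so the threshold $\sqrt s$ in Theorem 3.1 is optimal up to logarithmic factors.

The proof adds a dimension count to the standard state-counting argument for recall (see, e.g., [13]). That shared values can harm linear associative memories is also noted in [4], following [14].

## 5 Conclusion

With one-hot hashed embeddings, a MultiHyena layer is a Bloom filter on key–label pairs. This accounts for both factors in the recall theorem of [1]. Width of order $\sqrt s$ gives a head more cells than there are pairs, so that it rejects a wrong answer with constant probability. Order $\log s$ independent heads then reject all wrong answers.

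## References

[1] S. Massaroli, M. Poli, D. Y. Fu, et al. Laughing Hyena Distillery: Extracting Compact Recurrences From Convolutions. NeurIPS, 2023. arXiv:2310.18780.

[2] D. Y. Fu, T. Dao, K. K. Saab, A. W. Thomas, A. Rudra, C. Ré. Hungry Hungry Hippos: Towards Language Modeling with State Space Models. ICLR, 2023. arXiv:2212.14052.

[3] M. Poli, S. Massaroli, et al. Hyena Hierarchy: Towards Larger Convolutional Language Models. ICML, 2023.

[4] E. Nichani, J. D. Lee, A. Bietti. Understanding Factual Recall in Transformers via Associative Memories. arXiv:2412.06538, 2024.

[5] Y. Koren, A. Ben-Kish, R. Giryes, L. Wolf, I. Zimerman. On the Recall Scaling Laws in Mamba: A Theoretical and Mechanistic Study via Hashing. arXiv:2609.07681, 2026.

[6] H. Guo, S. Hardikar, S. Dennis, R. Patil, K. Shabahang. Linear Attention Has Superlinear Capacity. arXiv:2612.03155, 2026.

[7] B. H. Bloom. Space/Time Trade-offs in Hash Coding with Allowable Errors. Communications of the ACM 13(7), 1970.

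[8] D. J. Willshaw, O. P. Buneman, H. C. Longuet-Higgins. Non-Holographic Associative Memory. Nature 222, 1969.

[9] V. Gripon, C. Berrou. Sparse Neural Networks with Large Learning Diversity. IEEE Transactions on Neural Networks, 2011. arXiv:1102.4240.

[10] N. Tang, Q. Chen, P. Mitra. Graph Stream Summarization: From Big Bang to Big Crunch. SIGMOD, 2016.

[11] A. Khan, C. Aggarwal. Query-Friendly Compression of Graph Streams. ASONAM, 2016.

[12] H. T. Siegelmann, E. D. Sontag. On the Computational Power of Neural Nets. Journal of Computer and System Sciences 50(1), 1995.

[13] S. Arora, S. Eyuboglu, et al. Simple Linear Attention Language Models Balance the Recall-Throughput Tradeoff. arXiv:2402.18668, 2024.

[14] V. Cabannes, E. Dohmatob, A. Bietti. Scaling Laws for Associative Memories. ICLR, 2024.

---

# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 3.1

> *In either encoding, the layer of Section 3.1 answers every prompt of load at most $\sqrt s$ with probability at least $1-1/s$.*

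This statement gives the theorem, because keyed prompts have load $1$ and $D=2nM=O(\sqrt s\log s)$.

*Proof.* Fix the prompt, and let $b_*$ be the label that follows $a_*$. Keys and labels occupy disjoint buckets, so $\langle q^m_L,k^m_t\rangle$ vanishes unless position $t-1$ holds a key. Hence (2.1) becomes

$$
y^m_L=\sum_{j=1}^{s}\mathbf 1\big[g_m(a_j)=g_m(a_*)\big]\;e_{g_m(b_j)} .
$$

Say that head $m$ *spots* a label $b$ if coordinate $g_m(b)$ of $y^m_L$ is positive. This happens exactly when some pair $(a_j,b_j)$ satisfies

$$
g_m(a_j)=g_m(a_*)\quad\text{and}\quad g_m(b_j)=g_m(b). \tag{A.1}
$$

The decoder's score for $b$ is the number of heads that spot it. Every head spots $b_*$, so the decoder can err only if every head also spots some $b\ne b_*$.

Fix $b\neq b_*$ and a head $m$. The prompt contains at most $s$ distinct pairs, and $(a_*,b)$ is not one of them.

- At most $1+\sqrt s$ of these pairs have key $a_*$ or label $b$. For each of them, (A.1) requires one collision and has probability $1/n$.
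- For every other pair, (A.1) requires two independent collisions and has probability $1/n^2$.

By the union bound,

$$
\Pr[\text{head } m \text{ spots } b]\ \le\ \frac{1+\sqrt s}{n}+\frac{s}{n^2}\ \le\ \frac25+\frac1{25}\ <\ \frac12 .
$$

The heads are independent and there are at most $s^2$ labels. The error probability is therefore at most $s^2\,2^{-M}\le1/s$. ∎

### A.2 Proof of Proposition 4.1

> *With unrestricted precision, one head and $D=3$ suffice for every plainly encoded prompt.*

*Proof.* Number both the keys and the values by $[s]$, and put $\beta=s+1$. Embed key $a$ as $(\beta^{-sa},\beta^{sa},0)$ and value $w$ as $(0,0,\beta^w)$. Let $q_t$ be the first coordinate of $u_t$, let $k_t$ be the second coordinate of $u_{t-1}$, and let $v_t$ be the third coordinate of $u_t$. Pad each with two zeros. With $h\equiv1$, the first coordinate of $y_L$ is

$$
\sum_{j=1}^{s}\beta^{\,s(a_j-a_*)+f(a_j)} .
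$$

There are fewer than $\beta$ terms, so adding them in base $\beta$ produces no carries. An exponent lies in $[s]$ exactly when $a_j=a_*$. Among the digits in positions $1,\dots,s$, the only nonzero one is therefore in position $f(a_*)$. ∎

### A.3 Proof of Proposition 4.2

> *A $W$-bounded layer with error at most $2/s$ on plainly encoded prompts of load at most $r$ satisfies $2^{r-1}\le(36sW^3+1)^{6D}$.*

*Proof.* Number both the keys and the values by $[s]$. For $z\in\{1,2\}^r$, list the keys in order, give key $j\le r$ the value $z_j$, and give key $j>r$ the value $j$. Append a query from $[r]$. All these prompts have load at most $r$.

For fixed weights, define the state $S(z)=(S^1,\dots,S^M)$ by

$$
S^m=\sum_{t=1}^{2s}h^m_{L-t}\,v^m_t(k^m_t)^\top .
$$

It does not depend on the query. The last three tokens do not depend on $z$, so neither do $q_L,k_L,v_L$. By (2.1), $S(z)$ and the query determine $y_L$.

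**Many states are needed.** For each $z$, all $r$ queries are answered correctly with probability at least $1-2r/s\ge1/2$. Some fixed choice of weights and decoder therefore answers all queries correctly for at least $2^{r-1}$ strings $z$. These strings have pairwise distinct states.

**Few states are available.** Keep this choice fixed. Let $\mathcal K^m$ be the span of the three vectors $K^m_i(\text{value }2)-K^m_i(\text{value }1)$, $i=0,1,2$, and define $\mathcal V^m$ in the same way from the tables $V_i$. By (4.1), changing $z$ moves each $k^m_t$ by an element of $\mathcal K^m$ and each $v^m_t$ by an element of $\mathcal V^m$. The identity

$$
v'k'^\top-vk^\top=(v'-v)k'^\top+v(k'-k)^\top
$$

shows that $S^m$ moves by an element of $\mathcal V^m\otimes\mathbb R^N+\mathbb R^N\otimes\mathcal K^m$, a space of dimension at most $6N$. All states thus lie in one affine space of dimension at most $6D$. A point of that space is determined by a fixed set of at most $6D$ of its coordinates.

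Each coordinate of $S(z)$ is an integer of absolute value at most $2s\cdot W\cdot(3W)^2=18sW^3$. There are consequently at most $(36sW^3+1)^{6D}$ states. Comparing the two counts proves the claim. ∎
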